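\documentclass[a4paper,12pt,reqno]{amsproc}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Prop}[Lem]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Lem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BV}{\mathbf{BV}}
\newcommand{\Bars}{\mathbf{Bar}}
\newcommand{\TT}{\mathbf{T}}
\newcommand{\GG}{\mathbf{G}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\tree}{\mathfrak{T}}
\newcommand{\Sig}{\operatorname{S}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\rev}[1]{\overleftarrow{#1}}

\title[Height functions and signature features]
{Height functions and signature features\\ in topological data analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Chevyrev, Nanda and Oberhauser that
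signature features of barcodes, and their kernel, are universal and
characteristic on compact sets. Its difficult ingredient, which we prove in
full, is that the signature determines a path of bounded variation in a Banach
space up to tree-like equivalence. The main idea is to measure a signature by
the infimal length of the paths which realize it, and to integrate a single
cutoff function along those paths. This gives the height inequality of Hambly
and Lyons directly, with no need to construct a reduced path.
\end{abstract}

\maketitle

\section{Introduction}

Persistent homology summarizes the shape of a data set by a \emph{barcode}, a
finite multiset of intervals. To apply linear methods to such summaries,
Chevyrev, Nanda and Oberhauser~\cite{CNO} map the set $\Bars$ of barcodes into a
tensor algebra,
\[
\Phi:\ \Bars \stackrel{\iota}{\longrightarrow} \BV(V)
\stackrel{\Sig}{\longrightarrow} \TT(V).
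\]
Here the \emph{persistence path embedding} $\iota$ turns a barcode into a path
in a Banach space $V$, and the \emph{signature} $\Sig$ lists the iterated
integrals of that path. Their main theorem concerns barcodes modulo tree-like
equivalence of their paths. It says that on every compact set the map $\Phi$ is
\begin{description}
\item[universal] its linear functionals approximate all continuous functions;
\item[characteristic] its mean determines the law of a random barcode;
\item[kernelized] if $V$ is a Hilbert space, its inner product kernel has both
of these properties.
\end{description}
The precise statement is Theorem~\ref{thm:feature} below.

\subsection*{Heights and cutoffs}
The proof in~\cite{CNO} applies the Stone--Weierstrass theorem. The difficulty
is to show that $\Phi$ separates points, and for this it quotes the uniqueness
theorem for signatures~\cite{BGLY}. We show that uniqueness follows quickly from
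a second use of the same approximation.

Given a path $x$, let $h(t)$ be the infimum of the lengths of the paths with the
same signature as $x|_{[0,t]}$. Uniqueness reduces to the inequality
\begin{equation}\label{eq:height}
\|x(t)-x(s)\|\ \le\ h(s)+h(t)-2\min_{[s,t]}h \qquad (s\le t),
\end{equation}
whose right side is the distance in the tree coded by $h$. Let $r$ be the
minimum in~\eqref{eq:height}, and let $y,z$ be \emph{any} paths with the
signatures of $x|_{[0,s]}$ and $x|_{[0,t]}$. By the definition of $h$, neither
$y$ nor $z$ can reach a signature that $x$ visits during $[s,t]$ before it has
travelled a distance $r$. A cutoff function therefore lets us compute
$x(t)-x(s)$ from $y$ and $z$ while ignoring almost $r$ units of length of each.
This is~\eqref{eq:height}; the full argument is Proposition~\ref{prop:height}.

\subsection*{Related work}
Hambly and Lyons~\cite{HL} proved uniqueness for paths of bounded variation in
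$\RR^d$, and height inequalities are their way of defining tree-like paths.
Boedihardjo, Geng, Lyons and Yang~\cite{BGLY} extended it to weakly geometric
rough paths in Banach spaces. They erase loops from the running signature, prove
that the resulting injective path is unique by integrating smooth cutoff
one-forms along finite-dimensional projections, and assemble the injective paths
into a tree. The idea of testing a path against cutoff functions of its running
signature comes from their work. It also appears in Medwed's proof of the length
conjecture~\cite{Medwed}.

Two recent proofs, both written for $\RR^d$, are closest to ours. Schachermayer,
Teichmann and Tissot-Daguette~\cite{STT} exclude simple closed signature curves
by a winding number argument, and take the range of the running signature as
their tree. That route must control all arcs in the range, and needs a further
metrization to produce an $\RR$-tree. We examine no arcs of signatures, and our
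metric is explicit. For the converse implication we use the induction on levels
of~\cite[Prop.~3.5]{STT} and finite subtrees as in~\cite[Sec.~3]{BGLY}. A
cancellation in trapezoidal sums replaces the Green formula and the
contractibility theorem used in~\cite{STT}.

Schell~\cite{Schell} represents a signature by a vector measure, identifies the
norm of this measure with the length of the reduced path, and shows that this
norm, taken along the running signature, is the least height function
\cite[Thms.~3.2 and~3.7]{Schell}. So our $h$ is his height function, and the
statement~\eqref{eq:height} is not new. Likewise, our
identity~\eqref{eq:transfer} expresses the fact that his measure depends only on
the signature~\cite[Prop.~2.2]{Schell}. Our contribution is the direct passage
from~\eqref{eq:transfer} to~\eqref{eq:height}. Since $y$ and $z$ are arbitrary,
we need no shortest path and no formula for the norm of the measure. We also
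avoid the comparison of running measures and the last-visit construction
of~\cite[Sec.~3]{Schell}. Those tools give much more than uniqueness, but
Theorem~\ref{thm:feature} does not require them.

\section{Background}\label{sec:background}

We fix conventions for paths, trees and tensors. Throughout, $V$ is a real
Banach space with continuous dual $V'$.

\subsection{Paths of bounded variation}
A \emph{path} is a continuous map $x:[0,T]\to V$ whose length
\[
\len(x)=\sup_{0=t_0\le\dots\le t_n=T}\ \sum_{i}\|x(t_{i+1})-x(t_i)\|
\]
is finite. Paths form the space $\BV(V)$, with the $1$-variation norm
$\|x(0)\|+\len(x)$. The distance travelled, $\len(x|_{[0,t]})$, is continuous in
$t$. The \emph{reversal} of $x$ is $\rev{x}(t)=x(T-t)$. The \emph{concatenation}
$x*y$ follows $x$ and then the translate of $y$ which starts at $x(T)$.
Restrictions and concatenations are rescaled to $[0,T]$ when necessary; this
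affects neither lengths nor signatures.

\subsection{Trees and tree-like paths}
An \emph{$\RR$-tree} is a metric space in which distinct points are joined by
exactly one arc, and this arc is isometric to an interval. In an $\RR$-tree, the
arcs joining finitely many points form a finite tree, and every continuous curve
covers the arc between its endpoints.\footnote{If the curve missed a point of
that arc, so would the short arcs between consecutive points of a fine
subdivision. But their union contains an arc between the endpoints.}

\begin{Def}
A path $z$ is \textbf{tree-like} if $z=\psi\circ\phi$ for an $\RR$-tree $\tree$
and continuous maps $\phi:[0,T]\to\tree$ and $\psi:\tree\to V$ with
$\phi(0)=\phi(T)$. Paths $x,y$ are \textbf{tree-like equivalent}, written
$x\sim y$, if $x*\rev{y}$ is tree-like.
\end{Def}

For example, $x*\rev{x}$ is tree-like: take $\tree=[0,T]$, $\psi=x$, and a tent
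map for $\phi$. We do not assume that $\sim$ is an equivalence relation; this
will follow from Theorem~\ref{thm:unique}. We quote the standard coding of a
tree by a function.

\begin{Thm}[{Coding~\cite[Thm.~2.1]{DLG}}]\label{thm:coding}
Let $h:[0,T]\to[0,\infty)$ be continuous with $h(0)=h(T)=0$. Then
\[
d_h(s,t)=d_h(t,s)=h(s)+h(t)-2\min_{[s,t]}h \qquad (s\le t)
\]
is a pseudometric on $[0,T]$, and its metric quotient $\tree_h$ is an
$\RR$-tree.
\end{Thm}

\subsection{The tensor algebra}
Let $V^{\otimes0}=\RR$ and $V^{\otimes1}=V$. The higher powers $V^{\otimes m}$
are completed in any norms for which $\|a\otimes b\|\le\|a\|\|b\|$ and the
functionals $\xi_1\otimes\dots\otimes\xi_m$, $\xi_i\in V'$, are continuous. The
projective and injective norms both qualify. When we discuss kernels, $V$ is a
Hilbert space and we use the Hilbert tensor norms. The tensor algebra
$\TT(V)=\prod_{m\ge0}V^{\otimes m}$ carries the product topology, and its unit
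is $\mathbf1=(1,0,0,\dots)$.

A \emph{word} is a finite sequence $w=\xi_1\cdots\xi_m$ in $V'$, possibly empty.
It acts on $\TT(V)$ by applying $\xi_1\otimes\dots\otimes\xi_m$ to level $m$.
The words span the space $\bigoplus_{m\ge0}(V')^{\otimes m}$.

\section{From paths to tensors}\label{sec:signature}

This section collects the classical properties of the signature that we need.

\begin{Def}
The \textbf{signature} of a path $x$ is $\Sig(x)=(\Sig_m(x))_{m\ge0}\in\TT(V)$,
where $\Sig_0(x)=1$ and
\[
\Sig_{m+1}(x)=\int_0^T\Sig_m(x|_{[0,t]})\otimes\mathrm{d}x(t)
=\int_{0<t_0<\dots<t_m<T}\mathrm{d}x(t_0)\otimes\dots\otimes\mathrm{d}x(t_m),
\]
the integrals being taken in the Riemann--Stieltjes sense.
\end{Def}

Each $\Sig_m$ is continuous on $\BV(V)$, since it is the diagonal of an
$m$-linear map bounded by the product of the lengths of its arguments. Induction
on $m$ gives the first of the relations
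\begin{equation}\label{eq:basic}
\|\Sig_m(x)\|\le\frac{\len(x)^m}{m!},\qquad
\Sig(x*y)=\Sig(x)\otimes\Sig(y).
\end{equation}
The second is Chen's identity~\cite{Chen}, obtained by splitting the simplex of
integration at the time when $x$ ends.

We will work with the scalar coordinates of the signature,\footnote{In a general
Banach space, words need not separate the points of a completed tensor power.
Theorem~\ref{thm:unique} shows that they always separate signatures.}
\[
\sigma(x)=\big(\sigma(x)^w\big)_{w},\qquad
\sigma(x)^w=\langle\Sig(x),w\rangle .
\]
Let $\GG=\{\sigma(x):x\in\BV(V)\}$, with the Hausdorff topology of
coordinatewise convergence. The \emph{running signature}
$\hat x(t)=\sigma(x|_{[0,t]})$ is a continuous curve in $\GG$. For every word
$w$ and every $\xi\in V'$, the definition of $\Sig$ gives
\begin{equation}\label{eq:recursion}
\hat x(t)^{w\xi}=\int_0^t\hat x^{\,w}\dd(\xi x).
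\end{equation}

\begin{Lem}[Density]\label{lem:dense}
For every compact $D\subset\GG$, the span of the coordinate functions
$g\mapsto g^w$ is uniformly dense in $C(D,\RR)$.
\end{Lem}

\begin{proof}
The coordinates separate points, and the empty word gives the constant $1$. By
the Stone--Weierstrass theorem, it suffices to show that a product of two
coordinates is a linear combination of coordinates on $\GG$. We use induction on
the total number of letters, the claim being trivial if one word is empty.
Integration by parts and~\eqref{eq:recursion} give
\[
\sigma(x)^{v\xi}\,\sigma(x)^{w\eta}
=\int_0^T\hat x^{\,v}\hat x^{\,w\eta}\dd(\xi x)
+\int_0^T\hat x^{\,v\xi}\hat x^{\,w}\dd(\eta x).
\]
By induction, each integrand is a linear combination of coordinates of $\hat x$
whose coefficients depend only on the words. Now apply~\eqref{eq:recursion}.
\end{proof}

\section{From tensors to trees}\label{sec:trees}

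We now prove the uniqueness theorem, starting with its easier half.

\begin{Lem}[Cancellation]\label{lem:cancel}
If $z$ is tree-like, then $\Sig(z)=\mathbf1$.
\end{Lem}

\begin{proof}
Write $z=\psi\circ\phi$ and $Z_m(t)=\Sig_m(z|_{[0,t]})$. Since
$\phi(0)=\phi(T)$, it suffices to show that $Z_m(t)$ depends only on $\phi(t)$.
This is clear for $m=0$. Assume it for $m$, and let $\phi(s)=\phi(t)$ with
$s<t$. Then $Z_{m+1}(t)-Z_{m+1}(s)$ is the limit of the trapezoidal sums
\begin{equation}\label{eq:trapezoid}
\sum_j\tfrac12\big(Z_m(u_j)+Z_m(u_{j+1})\big)\otimes\big(z(u_{j+1})-z(u_j)\big)
\end{equation}
over partitions $(u_j)$ of $[s,t]$ with mesh tending to zero. We show that every
partition has a refinement for which this sum vanishes.

The images of the partition points span a finite tree. Take these images and the
branch points as its vertices. Since $\phi$ covers the arc between any two of
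its values, we can insert times one after another until consecutive images are
equal or adjacent vertices. They then form a closed walk in a finite tree, which
crosses each edge equally often in both directions. A term
of~\eqref{eq:trapezoid} depends only on the pair $(\phi(u_j),\phi(u_{j+1}))$ and
changes sign when the pair is swapped. Hence the sum is zero.
\end{proof}

In particular, $\Sig(\rev x)=\Sig(x)^{-1}$. In coordinates, Chen's identity
reads $\sigma(x*y)^w=\sum_{w=w'w''}\sigma(x)^{w'}\sigma(y)^{w''}$. So $\GG$ is a
group with $\sigma(x)\sigma(y)=\sigma(x*y)$ and $\sigma(x)^{-1}=\sigma(\rev x)$.

\begin{Def}
For $g\in\GG$, let $\rho(g)=\inf\{\len(y):\sigma(y)=g\}$. The \textbf{height} of
a path $x$ is the function $h(t)=\rho(\hat x(t))$.
\end{Def}

Appending $x|_{[s,t]}$ or its reversal to the paths in this infimum shows that
$|h(t)-h(s)|\le\len(x|_{[s,t]})$. Thus $h$ is continuous. The next result is the
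main step of the paper.

\begin{Prop}[Height inequality]\label{prop:height}
Every path $x$ and its height $h$ satisfy~\eqref{eq:height}.
\end{Prop}

\begin{proof}
Fix $s\le t$, paths $y,z$ with $\sigma(y)=\hat x(s)$ and $\sigma(z)=\hat x(t)$,
and $\xi\in V'$ with $\|\xi\|\le1$. Let $D\subset\GG$ be the union of the
compact ranges of $\hat x$, $\hat y$ and $\hat z$. For every $f\in C(D,\RR)$ we
have
\begin{equation}\label{eq:transfer}
\int_s^t f(\hat x)\dd(\xi x)
=\int_0^T f(\hat z)\dd(\xi z)-\int_0^T f(\hat y)\dd(\xi y).
\end{equation}
Indeed, for $f(g)=g^w$ both sides equal $\sigma(z)^{w\xi}-\sigma(y)^{w\xi}$
by~\eqref{eq:recursion}. Both sides are bounded linear functionals of $f$, so
Lemma~\ref{lem:dense} gives the general case.

Now take any real number $a<\min_{[s,t]}h$, so that $y$ and $z$ are both longer
than $a$. Consider the compact sets
\[
P=\hat x([s,t]),\qquad
Q=\{\hat y(u):\len(y|_{[0,u]})\le a\}\cup\{\hat z(u):\len(z|_{[0,u]})\le a\},
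\]
where $Q$ is empty if $a<0$. They are disjoint, because $\rho>a$ on $P$ and
$\rho\le a$ on $Q$. Urysohn's lemma gives a continuous $f:D\to[0,1]$ with $f=1$
on $P$ and $f=0$ on $Q$. For this $f$, the left side of~\eqref{eq:transfer} is
$\xi(x(t)-x(s))$. On the right, each integrand lies in $[0,1]$ and vanishes
until its path has travelled a distance $a$. Hence
\[
\xi\big(x(t)-x(s)\big)\ \le\ \big(\len(y)-a\big)+\big(\len(z)-a\big).
\]
Take the supremum over $\xi$ and the infimum over $y$ and $z$, and let $a$
increase to $\min_{[s,t]}h$.
\end{proof}

\begin{Thm}[Uniqueness]\label{thm:unique}
For all $x,y\in\BV(V)$,
\[
x\sim y\iff\Sig(x)=\Sig(y)\iff\sigma(x)=\sigma(y).
\]
\end{Thm}

\begin{proof}
Let $z=x*\rev y$. If $x\sim y$, then
$\Sig(x)\otimes\Sig(y)^{-1}=\Sig(z)=\mathbf1$ by Lemma~\ref{lem:cancel}, so
$\Sig(x)=\Sig(y)$. This in turn gives $\sigma(x)=\sigma(y)$.

Suppose that $\sigma(x)=\sigma(y)$. Then $z$ has the coordinates of a constant
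path, so its height satisfies $h(0)=h(T)=0$. Let $\phi:[0,T]\to\tree_h$ be the
projection onto the tree of Theorem~\ref{thm:coding}. It is continuous because
$h$ is, and $\phi(0)=\phi(T)$. By Proposition~\ref{prop:height}, the rule
$\psi(\phi(t))=z(t)$ defines a $1$-Lipschitz map $\psi:\tree_h\to V$. So $z$ is
tree-like.
\end{proof}

\section{Statistical learning}\label{sec:learning}

We return to barcodes. Let $\iota:\Bars\to\BV(V)$ be an arbitrary map; this
covers all the persistence path embeddings of~\cite{CNO}.

\begin{Def}
Let $\Bars/\iota$ be the set obtained by identifying $B$ and $B'$ whenever
$\iota(B)\sim\iota(B')$. Give $\BV(V)/{\sim}$ the quotient of the $1$-variation
topology, and give $\Bars/\iota$ the initial topology of the injection
$[B]\mapsto[\iota(B)]$ into $\BV(V)/{\sim}$.
\end{Def}

\begin{Thm}[{\cite[Thm.~5]{CNO}}]\label{thm:feature}
The map $\Phi=\Sig\circ\iota:\Bars/\iota\to\TT(V)$ is well defined, and the
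following hold for every compact $K\subset\Bars/\iota$.
\begin{enumerate}[label=(\arabic*)]
\item\label{pt:uni} \textbf{(Universal)} Given $f\in C(K,\RR)$ and
$\epsilon>0$, some $\ell\in\bigoplus_{m\ge0}(V')^{\otimes m}$ satisfies
\[
\sup_{B\in K}|f(B)-\langle\Phi(B),\ell\rangle|<\epsilon .
\]
\item\label{pt:char} \textbf{(Characteristic)} A Borel probability measure $\mu$
on $K$ is determined by $\EE_{B\sim\mu}[\Phi(B)]\in\TT(V)$.
\item\label{pt:ker} \textbf{(Kernelized)} If $V$ is a Hilbert space, then
$k(B,B')=\langle\Phi(B),\Phi(B')\rangle$ is a bounded continuous kernel on $K$.
It is universal for $C(K,\RR)$ and characteristic for Borel probability measures
on $K$.\footnote{Let $\mathcal H_0$ be the span of the functions $k(B,\cdot)$,
with the reproducing kernel norm. Universal means that $\mathcal H_0$ embeds
continuously and densely in $C(K,\RR)$. Characteristic means that
$\mu\mapsto\int k(B,\cdot)\dd\mu(B)$ is injective.}
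\end{enumerate}
\end{Thm}

\begin{proof}
By Theorem~\ref{thm:unique}, the continuous maps $\Sig$ and $\sigma$ descend to
continuous injections on $\BV(V)/{\sim}$. Hence $\Phi$ and $\sigma\circ\iota$
are well-defined continuous injections on $\Bars/\iota$. Their targets are
Hausdorff, so both restrict to homeomorphisms from $K$ onto its image.
Point~\ref{pt:uni} is now Lemma~\ref{lem:dense} for $D=\sigma(\iota(K))$.

For Point~\ref{pt:char}, note that $K$ is metrizable, since it embeds in the
countable product of Banach spaces $\TT(V)$. Each level of $\Phi$ is continuous
on $K$, so its expectation exists as a Bochner integral. The mean of $\Phi$
determines $\int\langle\Phi,\ell\rangle\dd\mu$ for every $\ell$, and hence, by
Point~\ref{pt:uni}, $\int f\dd\mu$ for every $f\in C(K,\RR)$. These integrals
determine a Borel measure on a compact metric space.

For Point~\ref{pt:ker}, let $\HH$ be the Hilbert direct sum of the spaces
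$V^{\otimes m}$. By~\eqref{eq:basic}, the series $\sum_m\Sig_m$ converges in
$\HH$ uniformly on bounded subsets of $\BV(V)$. So $\Sig$, and therefore $\Phi$,
is continuous as a map into $\HH$. Thus $k$ is continuous, bounded on
$K\times K$, and positive definite. The space $\mathcal H_0$ consists of the
functions $\langle\Phi(\cdot),b\rangle$ with $b$ in the span of $\Phi(K)$,
normed by $\|b\|$. For every $b\in\HH$,
\begin{equation}\label{eq:cs}
\sup_K|\langle\Phi,b\rangle|\le\|b\|\,\max_K\|\Phi\|,
\end{equation}
so $\mathcal H_0$ embeds continuously in $C(K,\RR)$. Each $\ell$ in
Point~\ref{pt:uni} is represented by a vector of $\HH$. Projecting this vector
orthogonally onto the closed span of $\Phi(K)$ does not change
$\langle\Phi,\ell\rangle$ on $K$. By~\eqref{eq:cs}, this function is therefore a
uniform limit of elements of $\mathcal H_0$, and Point~\ref{pt:uni} shows that
$\mathcal H_0$ is dense. Finally, the function $\int k(B,\cdot)\dd\mu(B)$
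determines the integral of every element of $\mathcal H_0$ against $\mu$. By
density, it determines $\mu$.
\end{proof}

\section{Conclusion}

We have proved the theorem of~\cite{CNO} for every Banach space and every
persistence path embedding, together with the uniqueness theorem on which it
rests. Three features of the argument are worth recording.
\begin{description}
\item[Economy] One density lemma is used twice: on a compact set of barcodes it
gives universality, and on three running signatures it gives uniqueness. Apart
from textbook analysis, the only quoted theorem is the coding of a tree by a
function, which does not involve signatures.
\item[Dimension] The space $V$ enters the height inequality through one
functional $\xi$ at a time, so Banach spaces require no separate argument.
\item[Scope] The cutoff estimate relies on finite length. It does not replace
the rough path theorem of~\cite{BGLY}, which is more general than the feature
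maps of~\cite{CNO} require.
\end{description}

\end{document}
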